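# The regularized penalty method can fail to converge in norm for the heat equation with nonnegative controls

Claude

*Autonomous unpublished manuscript*

**Abstract:** The regularized penalty method of Kaplan and Tichatschke converges weakly in $L_2$. We determine how far this can be improved in the $L_p$-scale, $p\le2$, for terminal control of the heat equation with pointwise control constraints and no state constraints. A one-dimensional example with an attainable target is constructed, in which the control is only required to be nonnegative and to vanish outside a specially chosen open space-time set. Started at zero, with exact steps and regularization parameters above a prescribed positive bound, the method never reduces the $L_2$-distance to the set of optimal controls by more than a prescribed, arbitrarily small fraction. On the other hand, under the hypotheses of Kaplan and Tichatschke, the controls converge in $L_p$ for every $p<2$, and in $L_2$ if both control bounds are square integrable.

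**Keywords:** Proximal point methods, penalty methods, heat equation, nonnegative controls, weak and strong convergence.

## 1. Introduction

This paper concerns the regularized penalty method (RP-method), introduced by Kaplan, Tichatschke (1998) for convex parabolic control problems without a control cost. The method penalizes the state equation and adds a proximal term in the control only. Theorems 4.1 and 4.2 of that paper, quoted below as KT, give weak convergence of the controls in $L_2$. We ask whether norm convergence holds when the constraints are pointwise.

In an abstract Hilbert space, proximal iterations need not converge in norm. This was shown by Güler (1991), building on Baillon (1978). Simpler examples, derived from Hundal (2004), are given in Bauschke, Matoušková, Reich (2004) and Bauschke et al. (2005). Recent developments are in Bauschke, Tung (2026) and Bùi, Luo, Wang (2026). In these papers a convex function or cone is made for the purpose. They do not decide what happens if the functional comes from a differential equation and the constraint is $u\ge0$.

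For the positive cone and finitely many linear equations, sufficient conditions for norm convergence of projection methods were found by Bauschke, Borwein (1993) and Borwein, Sims, Tam (2015). For constrained ill-posed equations see Eicke (1992) and Clason, Kaltenbacher, Resmerita (2019). Pörner, Wachsmuth (2016) obtain norm convergence in control problems by passing to a Bregman iteration, under additional assumptions on the solution. We know of no earlier example of merely weak proximal convergence for the heat equation with pointwise constraints.

Our main result, Theorem 4.1, provides one. The equation is $y_t-y_{xx}=u$, the target is attainable, and the admissible controls are the nonnegative functions vanishing outside an open set $E$. Started at zero with exact steps, the RP-method retains, say, 99 percent of its initial distance to the solution set for ever. This holds for all penalty parameters and stopping tolerances, and for all regularization parameters obeying a prescribed lower bound, which may decrease geometrically. The example also applies to the proximal point and projected Landweber methods. The set $E$ depends on the percentage and on the lower bound, and it is not a cylinder.

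As in Genel, Lindenstrauss (1975), Baillon (1978) and Hundal (2004), the error is turned from one unit vector to the next through small angles with summable squares. The new point is that this rotation is produced by the heat kernel and the sign constraint, although the kernel is positive.

Theorem 5.1 shows that the example is borderline. For the heat equation with arbitrary pointwise control bounds and no state constraints, the hypotheses of KT imply convergence in $L_p$ for every $p<2$, and in $L_2$ if the bounds belong to $L_2$. The example persists with bounds belonging to every $L_p$, $p<2$.

## 2. Formulation of the control problem

Let $\Omega\subset\mathbb R^n$ be a bounded domain of class $C^2$ and $Q=\Omega\times]0,T[$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of both $L_2(Q)$ and $L_2(\Omega)$. For $u\in L_2(Q)$ let $y_u$ solve

$$y_t-\Delta y=u\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times]0,T[,\qquad y(0)=0. \tag{1}$$

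The state space $Y=\{y_u:u\in L_2(Q)\}$ carries the norm $\|y_u\|_Y=\|u\|$.

Controls will be written as functions of the remaining time $\tau=T-t$. With the Dirichlet heat semigroup $e^{\tau\Delta}$ we then have

$$Su:=y_u(T)=\int_0^Te^{\tau\Delta}u(\tau)\,d\tau,\qquad (S^*q)(\tau)=e^{\tau\Delta}q,\qquad \|S\|^2\le T. \tag{2}$$

Let $y_d\in L_2(\Omega)$ and a nonempty, closed, convex set $U_{ad}\subset L_2(Q)$ be given.

**Problem (P):** minimize $J(u)=\|Su-y_d\|^2$ subject to $u\in U_{ad}$.

This is the problem of KT with $A=-\Delta$ and $G=Y$, so their Slater condition holds trivially. The set of optimal controls is denoted by $U^*$. The constraints are called pointwise if

$$U_{ad}=\{u\in L_2(Q):a\le u\le b\ \text{a.e.}\} \tag{3}$$

with measurable, possibly infinite, bounds $a$ and $b$.

## 3. Regularized penalty method (RP-method)

**Method.** Take $r_i\in]0,1[$, $\chi_i\in]0,2]$ and $\epsilon_i,\delta_i>0$ with $r_i\to0$ and $\epsilon_i/\chi_i\to0$. Choose $u^{1,0}\in U_{ad}$. For fixed $i$ and $s=1,2,\dots$ proceed as follows.

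a) Let $(\bar y^{i,s},\bar u^{i,s})$ minimize, on $Y\times U_{ad}$, the functional

$$\|y(T)-y_d\|^2+\frac1{r_i}\|y_t-\Delta y-u\|^2+\frac{\chi_i}2\|u-u^{i,s-1}\|^2. \tag{4}$$

b) Take any $(y^{i,s},u^{i,s})\in Y\times U_{ad}$ within distance $\epsilon_i/\chi_i$ of this minimizer.

c) As soon as $\|u^{i,s}-u^{i,s-1}\|\le\delta_i$, put $s(i)=s$ and $u^{i+1,0}=u^{i,s}$, and pass to $i+1$.

We number the iterates consecutively as $u_0=u^{1,0},u_1,u_2,\dots$. If step $m$ belongs to the outer index $i$, we denote its exact minimizer by $(\bar y_m,\bar u_m)$ and put

$$\lambda_m=1/\chi_i,\qquad \eta_m=\|u_m-\bar u_m\|.$$

**LEMMA 3.1** *Let*

$$J_r(u)=\big((\mathrm{Id}+rSS^*)^{-1}(Su-y_d),\,Su-y_d\big). \tag{5}$$

*Then, with $r=r_i$, the control $\bar u_m$ minimizes $J_r(u)+\|u-u_{m-1}\|^2/(2\lambda_m)$ on $U_{ad}$. The map $u_{m-1}\mapsto\bar u_m$ is nonexpansive, and for all $z\in U_{ad}$*

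$$\|\bar u_m-z\|^2\le\|u_{m-1}-z\|^2-\|\bar u_m-u_{m-1}\|^2+2\lambda_m\big(J_r(z)-J_r(\bar u_m)\big). \tag{6}$$

*Moreover,*

$$\|\bar y_m-y_{\bar u_m}\|_Y\le r\|S\|\,\|S\bar u_m-y_d\|. \tag{7}$$

**Proof** Write $y=y_{u+\psi}$. The first two terms of (4) become $\|Su-y_d+S\psi\|^2+\|\psi\|^2/r$. Their minimum over $\psi$ equals $J_r(u)$ and is attained at

$$\psi=-rS^*(\mathrm{Id}+rSS^*)^{-1}(Su-y_d).$$

This proves the first assertion and (7). The map in question is therefore a proximal mapping, hence nonexpansive. Inequality (6) expresses strong convexity at the minimizer. □

## 4. A lower bound for the error of the RP-method

In this section $\Omega=]0,\pi[$ and $T=1$. The only additional assumption on the parameters is that, for a given $L\ge1$,

$$\lambda_m\le L\Big(1+\sum_{1\le l<m}\lambda_l\Big)\quad\text{for all }m\ge1. \tag{8}$$

It holds if $\inf_i\chi_i\ge1/L$; a positive infimum is required in KT, Theorem 4.2. It also holds if $\chi_1\ge1/L$ and $\chi_{i+1}\ge\chi_i/L$ for all $i$.

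The control region will consist of small rectangles, which act as point sources, and a thin layer at the final time. The layer can cancel the terminal temperature of the sources at little cost, except on certain short intervals, called windows. On a window, a small residual forces a linear equation or inequality between two neighbouring sources. The shorter the window, the later this relation takes effect.

### 4.1. Construction of the problem

Let $N$ be a large odd integer. Throughout, $C$ denotes absolute constants. The symbols $O$ and $o$ refer to $k\to\infty$ and are uniform in all other quantities, including $N$. All estimates are asserted for sufficiently large $N$.

Put $\ell_k=\exp(-k^5)$ and $w_k=e^{k^2}\ell_k^2$. Then

$$\ell_{k+i}=\ell_k\exp\big(-5ik^4+O(k^3)\big)\quad(|i|\le10),\qquad \ell_{k-1}/\ell_k\ge\exp(k^4). \tag{9}$$

In particular, every factor $\exp(O(k^4))$ is of the form $\ell_k^{o(1)}$.

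**The kernel.** Let $K(x,\xi,\tau)$ be the Dirichlet heat kernel of $\Omega$, so that $Su(x)=\int_QK(x,\cdot)u$. The kernel of the half-line is

$$K_0(x,\xi,\tau)=(4\pi\tau)^{-1/2}e^{-(x-\xi)^2/(4\tau)}\big(1-e^{-x\xi/\tau}\big).$$

The maximum principle and the method of images give, for $x\in\Omega$ and $0<\xi,\tau<1$,

$$0\le K\le K_0\le x\xi\tau^{-3/2}e^{-(x-\xi)^2/(4\tau)},\qquad K_0-K\le Ce^{-1/\tau}. \tag{10}$$

On the half-line, a source of mass $w_k$ at $(\ell_k,\ell_k^2)$ produces the terminal temperature

$$F_k(x)=w_kK_0(x,\ell_k,\ell_k^2)=c_k\,x\,\mu(x/\ell_k),$$

where

$$c_k=\frac{e^{k^2-1/4}}{2\sqrt\pi},\qquad \mu(x)=e^{-x^2/4}\,\frac{\sinh(x/2)}{x/2}.$$

From $1\le(\sinh x)/x\le e^{x^2/6}$ and $0\le\coth x-1/x\le x/3$ we obtain

$$e^{-x^2/4}\le\mu(x)\le e^{-x^2/5},\qquad |\mu'(x)|\le\tfrac x2\,\mu(x). \tag{11}$$

Together with (9), this yields

$$|F_k'|\le Cc_k,\qquad F_k(x)\le\ell_k^3\quad\text{for }\ell_{k-1}\le x\le\pi. \tag{12}$$

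The quotient $\Theta_k=F_k/F_{k-1}$ satisfies

$$\Theta_k(2\ell_k)\ge e^{2k-2},\qquad \Theta_k(x)\le\exp\Big(2k-\frac{x^2}{6\ell_k^2}\Big)\quad(x>0), \tag{13}$$

and on $[\ell_k,k\ell_k]$ we have

$$|\Theta_k'|\le\frac k{\ell_k}\Theta_k,\qquad \tfrac12c_{k-1}x\le F_{k-1}(x)\le c_{k-1}x. \tag{14}$$

**The sources.** For $k\ge N-2$ put

$$\Lambda_k=\begin{cases}1&\text{if }k=N-2,\text{ or if }k>N\text{ is even},\\ k^4&\text{otherwise},\end{cases}\qquad \rho_k=\Lambda_ke^{k^2}\ell_k^{1/2},$$

and

$$B_k=\,]\ell_k,(1+\rho_k)\ell_k[\,\times\,]\ell_k^2,(1+\rho_k)\ell_k^2[\,.$$

These rectangles are disjoint, and $|B_k|=\Lambda_k^2w_k^2$. Define

$$f_k=\frac{w_k}{|B_k|}1_{B_k},\qquad [v]_k=\frac1{w_k}\int_{B_k}v.$$

Then

$$\|f_k\|=\Lambda_k^{-1},\qquad [v]_k=\Lambda_k^2(v,f_k),\qquad \frac1{w_k}\int_{B_k}|v|\le k^4\|v\|. \tag{15}$$

The functions $e_{N-1}=-f_{N-2}$ and $e_k=f_k$ ($k>N$ even) are orthonormal. For every even $k\ge N-1$,

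$$\|f_k-f_{k-1}-e_k\|\le Ck^{-4}. \tag{16}$$

For odd $k\ge N$ and $1\le j\le k^2$ let

$$\theta_j=\frac{j\pi}{2k^2},\qquad \alpha_j=\theta_j-\frac\pi{4k^2},\qquad \gamma_{k,j}=\cos\theta_j\,e_{k-1}+\sin\theta_j\,e_{k+1},$$

where the dependence of the angles on $k$ is suppressed. The error of the method will follow the points $\gamma_{k,j}$.

**The windows.** By (13), each value $\beta\in[k^{-3},k^3]$ is taken by $\Theta_k$ somewhere in $]2\ell_k,k\ell_k/2[$. A window of order $k$, ratio $\beta$ and half-length $h$ is a closed interval of length $2h$ centred at such a point. We fix the following windows:

- for even $k\ge N-1$, one window $I_k$, with $\beta=1$ and $h=\ell_{k+4}$;
- for odd $k\ge N$, windows $I_{k,j}$, $1\le j\le k^2$, with $\beta=\cot\alpha_j$ and $h=\ell_{k+8}e^{-2jk}$.

By (14), each window $I$ of order $k$ and ratio $\beta$ satisfies

$$I\subset[\ell_k,k\ell_k],\qquad |\Theta_k-\beta|\le e^{-2k}\ \text{ on }I. \tag{17}$$

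Distinct ratios of the same order differ by at least $\pi/(2k^2)$, so all windows are disjoint.

Put $\sigma(I)=c_{k-1}\ell_k\sqrt h$ and $\sigma_{k,j}=\sigma(I_{k,j})$. For odd $k$, (9) gives

$$\begin{aligned}\sigma_{k,j}&=\ell_k^{3/2}\exp\big(-20k^4+O(k^3)\big),\\ \sigma(I_{k+1})&=\ell_k^{3/2}\exp\big(-17.5k^4+O(k^3)\big),\\ \sigma(I_{k-1})&=\ell_k^{3/2}\exp\big(-2.5k^4+O(k^3)\big).\end{aligned} \tag{18}$$

Hence $\sigma(I_{k\pm1})\ge\sigma_{k,j}$. Also, $\sigma_{k,j}$ decreases in the lexicographic order of $(k,j)$.

**The data.** The layer is

$$D=\{(\xi,\tau):0<\xi<\ell_{N-3},\ 0<\tau<\xi^{5/2}\}.$$

It meets no $B_k$. Let $D_1$ be the part of $D$ where $\xi$ lies in no window of even order. Let $D_0\subset D_1$ be the part where $\xi$ lies in no window at all. Define

$$E=D_1\cup\bigcup_{k\ge N-2}B_k,\qquad u^*=f_{N-2}+2\sum_{k\ge N\text{ odd}}f_k+\xi^{-8/5}1_{D_0},\qquad y_d=Su^*.$$

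The set $E$ is open, and

$$\|u^*-f_{N-2}\|^2\le4\sum_{k\ge N}k^{-8}+\int_0^{\ell_{N-3}}\xi^{-7/10}d\xi\le\frac CN. \tag{19}$$

Our main choice of $U_{ad}$ is the cone

$$L_2^+(E)=\{u\in L_2(Q):u\ge0,\ u=0\text{ outside }E\}.$$

More generally, with $b^*=2\sum_kf_k+2\xi^{-8/5}1_{D_1}$, we admit any closed convex set such that

$$\{u:0\le u\le b^*,\ \|u\|\le3\}\subset U_{ad}\subset L_2^+(E). \tag{20}$$

Then $0$ and $u^*$ are admissible, and the optimal value is zero.

### 4.2. Auxiliary statements

**LEMMA 4.1** *For $x\in\Omega$ and $(\xi,\tau)\in B_k$,*

$$w_kK(x,\xi,\tau)\le Cc_kx\,e^{-x^2/(16\ell_k^2)},\qquad |w_kK(x,\xi,\tau)-F_k(x)|\le\ell_k^{7/5}. \tag{21}$$

*Moreover, $\|Sf_k-F_k\|\le\ell_k^{8/5}$.*

**Proof** On $B_k$ we have $\xi\le2\ell_k$ and $\ell_k^2\le\tau\le2\ell_k^2$. The first estimate follows from (10) and $(x-\xi)^2\ge x^2/2-\xi^2$.

For the second, use the scaling

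$$K_0(x,\xi,\tau)=\ell_k^{-1}K_0(x/\ell_k,\xi/\ell_k,\tau/\ell_k^2).$$

The derivatives of $K_0$ with respect to $(\xi,\tau)\in[1,2]^2$ are bounded uniformly in $x$. Thus the difference is at most $Cw_k(\rho_k/\ell_k+e^{-1/(2\ell_k^2)})=\ell_k^{3/2+o(1)}$.

Finally, $Sf_k(x)$ is the mean of $w_kK(x,\cdot)$ over $B_k$, and both $Sf_k$ and $F_k$ have $L_1$-norm at most $w_k$. Therefore $\|Sf_k-F_k\|^2\le2w_k\ell_k^{7/5}\le\ell_k^{16/5}$. □

The next statement gives the relation enforced by a window.

**LEMMA 4.2** *Let $u\in U_{ad}$ and $v=u-u^*$, and let $I$ be a window of order $k$ and ratio $\beta$. Then*

$$[v]_{k-1}+\beta[v]_k\le\frac{2\|Sv\|}{\sigma(I)}+e^{-k}\|v\|. \tag{22}$$

*If $k$ is even, the same bound holds for the absolute value of the left-hand side.*

**Proof** Let $h$ be the half-length of $I$. Choose $x$ in the middle half of $I$ such that $|Sv(x)|\le\|Sv\|h^{-1/2}$. We split the integral $Sv(x)=\int_EK(x,\cdot)v$, using (15), (21) and $x\ge\ell_k$.

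a) For $i=k-1$ and $i=k$, the contribution of $B_i$ differs from $F_i(x)[v]_i$ by at most $k^4\ell_{k-1}^{7/5}\|v\|\le x\|v\|$.

b) The rectangles with $i\le k-2$ together contribute at most $Ck^4c_{k-2}x\|v\|$ in absolute value.

c) For $i\ge k+1$ we have $x/\ell_i\ge\exp(i^4)$. These rectangles contribute at most

$$Cx\|v\|\sum_{i>k}i^4c_i\exp\big(-e^{2i^4}/16\big)\le x\|v\|.$$

d) Let $(\xi,\tau)\in D$ with $\xi\notin I$. We claim that $(x-\xi)^2\ge\xi^{9/4}/4$. This is clear if $\xi\ge2x$. Otherwise

$$\xi^{9/4}\le(2k\ell_k)^{9/4}\le h^2\le4(x-\xi)^2,$$

because $h=\ell_k^{1+o(1)}$. Since $\xi^{9/4}\ge\tau^{9/10}$ on $D$, (10) gives

$$K(x,\xi,\tau)\le x\tau^{-3/2}\exp\big(-\tau^{-1/10}/16\big)\le Cx.$$

This part of $D$ contributes at most $Cx\|v\|$.

e) Let $\Pi$ be the contribution of $D\cap\{\xi\in I\}$. There $u^*=0$, so $v=u\ge0$ and $\Pi\ge0$. For even $k$ this set does not meet $E$, and $\Pi=0$.

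Altogether,

$$F_{k-1}(x)[v]_{k-1}+F_k(x)[v]_k+\Pi=Sv(x)+O\big(k^4c_{k-2}x\|v\|\big).$$

Divide by $F_{k-1}(x)\ge c_{k-1}x/2$ and replace $\Theta_k(x)$ by $\beta$. By (15) and (17), the total error is $O(k^4e^{-2k}\|v\|)$. Both assertions follow. □

Conversely, there are admissible controls near $u^*+\gamma_{k,j}$ whose residual is much smaller than $\sigma_{k,j}$.

**LEMMA 4.3** *For odd $k\ge N$ and $1\le j\le k^2$ there is $z_{k,j}\in U_{ad}$ with*

$$\|z_{k,j}-u^*-\gamma_{k,j}\|\le Ck^{-4},\qquad \|Sz_{k,j}-y_d\|\le Ck^4e^{-k}\sigma_{k,j}. \tag{23}$$

**Proof** *The sources.* Let $x^\pm$ be the centres of $I_{k\pm1}$, and put

$$\kappa=\frac{F_{k-1}(x^+)-F_{k-2}(x^+)}{F_k(x^+)}.$$

Since $\frac12\le\mu(x^+/\ell_i)\le1$ for $i\le k$, we have $0\le\kappa\le Ce^{-2k}$. Define

$$\begin{aligned}f&=\cos\theta_j\,(f_{k-1}-f_{k-2}-\kappa f_k)+\sin\theta_j\,(f_{k+1}-f_k),\\ \phi&=\cos\theta_j\,(F_{k-1}-F_{k-2}-\kappa F_k)+\sin\theta_j\,(F_{k+1}-F_k).\end{aligned}$$

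By (16), $\|f-\gamma_{k,j}\|\le Ck^{-4}$. By (11) and (12),

$$|\phi'|\le Cc_{k+1},\qquad |\phi(x)|\le Cc_{k+1}\,x\,e^{-x^2/(5\ell_{k-2}^2)}. \tag{24}$$

On the window $I_{k,i}$, (13), (14) and (17) yield

$$\frac\phi{F_{k-1}}=\cos\theta_j-\cot\alpha_i\sin\theta_j+O(k^3e^{-2k})=\frac{\sin(\alpha_i-\theta_j)}{\sin\alpha_i}+O(k^3e^{-2k}). \tag{25}$$

For $i\le j$ the main term is at most $-\sin(\pi/(4k^2))$, so $\phi\le0$ on $I_{k,i}$. We also have $\phi\le0$ for $x\ge\ell_{k-2}$, because there $\Theta_{k-1},\Theta_{k+1}\le1$ by (13).

*The control in the layer.* Let $H$ be the interval $[k^2\ell_{k+3},\ell_{k-3}[$ with the following windows removed: $I_{k-1}$, $I_{k+1}$, all windows of order $k+2$, and all $I_{k,i}$ with $i>j$. The only windows meeting $H$ are those of order $k-2$ (if $k>N$) and the $I_{k,i}$ with $i\le j$. They have odd order, and $\phi\le0$ on them. Put

$$g=\phi1_H,\qquad \tau_k=\ell_{k+3}^{5/2},\qquad \tilde g(\xi,\tau)=-\frac{g(\xi)}{\tau_k}1_{]0,\tau_k[}(\tau),\qquad z_{k,j}=u^*+f+\tilde g.$$

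The function $\tilde g$ vanishes outside $D_1$ and is nonnegative on $D_1\setminus D_0$. Where it does not vanish, (24) gives

$$|\tilde g|\le\ell_k^{-3/2+o(1)}\le\ell_{k-3}^{-8/5}\le\xi^{-8/5}.$$

The negative part of $f$ is at most $f_{k-2}+2f_k\le u^*$. Hence $0\le z_{k,j}\le b^*$. Furthermore,

$$\|\tilde g\|=\|g\|\tau_k^{-1/2}\le\ell_k^{1/4+o(1)}.$$

This proves the first estimate in (23). With (19) it also gives $\|z_{k,j}\|\le3$, so $z_{k,j}\in U_{ad}$.

*The residual.* We have

$$Sz_{k,j}-y_d=(Sf-\phi)+(g+S\tilde g)+\phi1_{\Omega\setminus H}. \tag{26}$$

By Lemma 4.1, the first term has norm at most $\ell_k^{8/5+o(1)}$.

The function $g$ vanishes near $\partial\Omega$ and has $O(k^2)$ jumps. By (24), its total variation is $V\le\ell_k^{1+o(1)}$. Its $l$-th sine coefficient is at most $CV/l$ in absolute value, so

$$\|g-e^{\tau\Delta}g\|^2\le CV^2\sum_{l\ge1}l^{-2}\min\{1,l^2\tau\}^2\le CV^2\tau^{1/2}.$$

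Averaging over $0<\tau<\tau_k$, we get

$$\|g+S\tilde g\|\le CV\tau_k^{1/4}\le\ell_k^{13/8+o(1)}.$$

Since $\sigma_{k,j}=\ell_k^{3/2+o(1)}$, the first two terms in (26) have norm at most $e^{-k}\sigma_{k,j}$.

It remains to estimate the $L_2$-norm of $\phi$ on the five parts of $\Omega\setminus H$.

a) On $[\ell_{k-3},\pi[$ it is at most $C\ell_k^2$, by (12).

b) On $]0,k^2\ell_{k+3}[$, (24) bounds it by

$$Cc_{k+1}k^3\ell_{k+3}^{3/2}=\ell_k^{3/2}\exp\big(-22.5k^4+O(k^3)\big).$$

c) We have $\phi(x^+)=0$, by $\Theta_{k+1}(x^+)=1$ and the choice of $\kappa$. We have $|\phi(x^-)|\le C\ell_k^3$, by $\Theta_{k-1}(x^-)=1$ and (12). The windows $I_{k\pm1}$ have half-length at most $\ell_{k+3}$. Thus $|\phi|\le Cc_{k+1}\ell_{k+3}$ on them, and the bound in b) holds again.

d) The windows of order $k+2$ have total length at most $\ell_{k+10}$. By (24), the norm on their union is at most

$$Cc_{k+1}k\ell_{k+2}\ell_{k+10}^{1/2}=\ell_k^{3/2}\exp\big(-35k^4+O(k^3)\big).$$

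e) The windows $I_{k,i}$, $i>j$, have total length at most $C\ell_{k+8}e^{-2(j+1)k}$. On them $|\phi|\le Ck^4c_{k-1}\ell_k$, by (14) and (25). The norm on their union is at most $Ck^4e^{-k}\sigma_{k,j}$.

By (18), the bounds in a)–d) are smaller than $e^{-k}\sigma_{k,j}$. This completes the proof of (23). □

### 4.3. Behaviour of the iterates

**THEOREM 4.1** *Let $\varepsilon\in]0,1[$ and $L\ge1$, and let the odd integer $N$ be sufficiently large in terms of $\varepsilon$ and $L$. Consider Problem (P) with the data of Section 4.1, where $U_{ad}$ is $L_2^+(E)$ or any other closed convex set satisfying (20). Then the optimal value is zero and $d_0=\operatorname{dist}(0,U^*)>0$. Every run of the RP-method which obeys (8) satisfies*

$$\operatorname{dist}(u_m,U^*)\ge(1-\varepsilon)d_0-\|u_0\|-\sum_{l=1}^m\eta_l\qquad\text{for all }m. \tag{27}$$

*In particular, if $u_0=0$ and the steps are exact, no subsequence converges in $L_2(Q)$ to an optimal control.*

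**Proof** Compare the given run with the exact iteration which starts at zero and uses the same parameters at each step. By nonexpansivity, their $m$-th iterates differ by at most $\|u_0\|+\sum_{l\le m}\eta_l$. So we may assume that $u_0=0$ and $u_m=\bar u_m$.

Since $r\|S\|^2\le1$, we have $J/2\le J_r\le J$, and (6) implies

$$\|u_m-z\|^2\le\|u_{m-1}-z\|^2+\lambda_m\big(2J(z)-J(u_m)\big)\qquad(z\in U_{ad}). \tag{28}$$

Put $v_m=u_m-u^*$. Taking $z=u^*$, we find

$$\|v_m\|\le\|u^*\|\le2,\qquad \sum_{m\ge1}\lambda_mJ(u_m)\le4. \tag{29}$$

*A half-space condition.* We claim that, for odd $k\ge N$ and $1\le j<k^2$,

$$J(u_m)\le k^{-4}\sigma_{k,j}^2\quad\Longrightarrow\quad(v_m,\gamma_{k,j+1}-\gamma_{k,j})\ge-Ck^{-4}. \tag{30}$$

Apply Lemma 4.2 with $v=v_m$ to the windows $I_{k,j}$ and $I_{k\pm1}$. Since $\sigma(I_{k\pm1})\ge\sigma_{k,j}$, it gives

$$\sin\alpha_j\,[v]_{k-1}+\cos\alpha_j\,[v]_k\le Ck^{-2},\qquad \big|[v]_{i-1}+[v]_i\big|\le Ck^{-2}\quad(i=k\pm1).$$

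By (15), $(v,e_{k+1})=[v]_{k+1}$. Likewise $(v,e_{k-1})$ equals $[v]_{k-1}$ if $k>N$, and $-[v]_{k-2}$ if $k=N$. In both cases

$$\big(v,\,-\sin\alpha_j\,e_{k-1}+\cos\alpha_j\,e_{k+1}\big)\ge-Ck^{-2}.$$

Now (30) follows from $\alpha_{j+1}-\alpha_j=\pi/(2k^2)$ and

$$\gamma_{k,j+1}-\gamma_{k,j}=2\sin\frac\pi{4k^2}\,\big(-\sin\alpha_{j+1}\,e_{k-1}+\cos\alpha_{j+1}\,e_{k+1}\big).$$

*Passage from one level of $J$ to the next.* Number the pairs $(k,j)$ lexicographically by $\nu=1,2,\dots$, and write $\gamma_\nu$, $z_\nu$ and $\vartheta_\nu=k^{-4}\sigma_{k,j}^2$ accordingly. The levels $\vartheta_\nu\le1$ decrease, and Lemma 4.3 gives $J(z_\nu)\le e^{-k}\vartheta_\nu$.

Let $m_0=0$, and let $m_\nu$ be the least $m\ge0$ with $J(u_m)\le\vartheta_\nu$. These indices are nondecreasing. They are finite by (29), because $\sum\lambda_m=\infty$.

For $m<m_\nu$ we have $J(u_m)>\vartheta_\nu\ge2J(z_\nu)$. By (28), these steps do not increase the distance to $z_\nu$. If $m_\nu\ge1$, then (29) and (8) give

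$$\sum_{1\le m<m_\nu}\lambda_m\le4/\vartheta_\nu,\qquad \lambda_{m_\nu}\le5L/\vartheta_\nu.$$

Applying (28) also to the step $m_\nu$, we conclude that

$$\|u_{m_\nu}-z_\nu\|^2\le\|u_{m_{\nu-1}}-z_\nu\|^2+10Le^{-k}. \tag{31}$$

This is trivially true if $m_\nu=m_{\nu-1}$.

*Summation.* Put $\gamma_0=e_{N-1}$ and $\Gamma_\nu=\|v_{m_\nu}-\gamma_\nu\|^2$. By (19), $\Gamma_0\le C/N$. From (23), (31) and $\|\gamma_\nu\|=\|\gamma_{\nu-1}\|=1$ we obtain

$$\Gamma_\nu\le\|v_{m_{\nu-1}}-\gamma_\nu\|^2+CLk^{-4}=\Gamma_{\nu-1}-2(v_{m_{\nu-1}},\gamma_\nu-\gamma_{\nu-1})+CLk^{-4}.$$

If $j\ge2$, the inner product is at least $-Ck^{-4}$, by (30) with $j-1$ in place of $j$. If $j=1$, it is at least $-Ck^{-2}$, because $\gamma_{\nu-1}=e_{k-1}$ and $\|\gamma_\nu-\gamma_{\nu-1}\|\le Ck^{-2}$. The increments belonging to one value of $k$ therefore add up to at most $CLk^{-2}$. Hence

$$\Gamma_\nu\le\omega^2:=CL/N\qquad\text{for all }\nu\ge0.$$

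Choose $N$ such that $\omega\le\varepsilon/2$.

*Conclusion.* For $j=k^2$ we have shown that $\|u_{m_\nu}-u^*-e_{k+1}\|\le\omega$. The $e_{k+1}$ are orthonormal and $\omega<1/2$, so these indices $m_\nu$ are distinct and tend to infinity.

Let $\hat u\in U^*$. By (28), $\|u_m-\hat u\|$ is nonincreasing. Since $e_k\rightharpoonup0$, for every $m$

$$\|u_m-\hat u\|\ge\lim_{k\to\infty}\|u^*-\hat u+e_{k+1}\|-\omega\ge1-\omega.$$

In particular $1-\omega\le d_0\le\|u^*\|\le1+\omega$, and $\operatorname{dist}(u_m,U^*)\ge(1-2\omega)d_0$. □

**REMARK 4.1** *The choice $U_{ad}=L_2^+(E)$ shows that weak convergence cannot be replaced by norm convergence in KT, Theorem 4.2. The intersection of this cone with the ball of radius 3 does the same for KT, Theorem 4.1. The states fail to converge in $Y$ as well, since (7) gives*

$$\|\bar y_m-y_{\hat u}\|_Y\ge(1-r_i)\|\bar u_m-\hat u\|\qquad(\hat u\in U^*).$$

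*One may also take $U_{ad}=\{u\in L_2(Q):0\le u\le b^*\}$. Here $b^*\in L_p(Q)$ for every $p<2$, because $\|f_k\|_{L_p}\le|B_k|^{1/p-1/2}$.*

**REMARK 4.2** *For an admissible sequence starting at zero, the proof uses only (8), (28) and $\sum\lambda_m=\infty$. It therefore covers the proximal point method, which is the case $r=0$. It also covers the projected Landweber method*

$$u_m=\operatorname{Proj}_{U_{ad}}\big(u_{m-1}-\lambda S^*(Su_{m-1}-y_d)\big),\qquad 0<\lambda\le1.$$

*Indeed, this method satisfies $\|u_m-z\|^2\le\|u_{m-1}-z\|^2+\lambda(J(z)-J(u_m))$ for all $z\in U_{ad}$; see Beck, Teboulle (2009), Lemma 2.3.*

## 5. Convergence of the RP-method in $L_p$

We return to general $\Omega$ and $T$. Suppose that the hypotheses of KT, Theorem 4.1 or Theorem 4.2(ii), hold. Put $\bar\eta_i=\epsilon_i/\chi_i$. We use only the following facts from those theorems.

(A) All $s(i)$ are finite, $\sum_i\bar\eta_i<\infty$, and $u_m$ converges weakly to some $\hat u\in U^*$.

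(B) There are $u^\circ\in U^*$ and numbers $R_i>0$ such that, for $i\ge2$ and $0\le s<s(i)$,

$$\|u^{i,s}-u^\circ\|\le R_i,\qquad \delta_i>\bar\eta_i,\qquad (\delta_i-\bar\eta_i)^2\ge2\sqrt3\,R_i\bar\eta_i.$$

In the notation of KT, $R_i$ is $d_1$ or $\rho_i$; see their relations (27), (49), (80) and (83).

We also need the observability inequality of Apraiz, Escauriaza, Wang, Zhang (2014), Theorems 1 and 3. For $\tau_1>0$ and every measurable $M\subset\Omega\times]0,\tau_1[$ of positive measure, there is a constant $C_M$ such that

$$\|e^{\tau_1\Delta}q\|\le C_M\int_M|e^{\tau\Delta}q|\qquad\text{for all }q\in L_2(\Omega). \tag{32}$$

**LEMMA 5.1** *If (A) and (B) hold and the optimal value is zero, then $\sum_m\eta_m<\infty$.*

**Proof** Let $i\ge2$. For $1\le s<s(i)$ we have $\|\bar u^{i,s}-u^{i,s-1}\|\ge\delta_i-\bar\eta_i$. Since $J_r(u^\circ)=0$, (6) and (B) give

$$\|u^{i,s}-u^\circ\|-\|u^{i,s-1}-u^\circ\|\le-\frac{(\delta_i-\bar\eta_i)^2}{2R_i}+\bar\eta_i\le-(\sqrt3-1)\bar\eta_i.$$

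For $s=s(i)$ the left-hand side is at most $\bar\eta_i$. Summation yields $\sum_i(s(i)-1)\bar\eta_i<\infty$, and the assertion follows. □

The next proof borrows two ideas. Weak convergence to an extreme point implies convergence in $L_1$, cf. Visintin (1984). The iterates are split into accumulated normals and an element of the range of $S^*$, as in Bauschke, Borwein (1993) and Borwein, Sims, Tam (2015). There this range is finite-dimensional, while here (32) supplies the compactness.

**THEOREM 5.1** *Let $U_{ad}$ have the form (3), and let (A) and (B) hold. Then $u_m\to\hat u$ in $L_p(Q)$ for every $1\le p<2$. If $b-a\in L_2(Q)$, then $u_m\to\hat u$ in $L_2(Q)$ and $y_m\to y_{\hat u}$ in $Y$.*

**Proof** Put $d=\min\{1,\hat u-a,b-\hat u\}$ and $Z=\{d=0\}$. We have $u_m-\hat u\ge0$ where $\hat u=a$, and $u_m-\hat u\le0$ where $\hat u=b$. Weak convergence therefore implies $u_m\to\hat u$ in $L_1(Z)$. We extend this convergence to $L_1(Q)$.

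Suppose first that $q=S\hat u-y_d\ne0$. Then $e^{T\Delta}q\ne0$, and (32) shows that $S^*q\ne0$ a.e. The optimality condition $(S^*q,u-\hat u)\ge0$ for $u\in U_{ad}$ forces $Z=Q$ up to a null set.

Now let $S\hat u=y_d$. With $r$ the penalty parameter of step $m$, define

$$q_m=2\lambda_m(\mathrm{Id}+rSS^*)^{-1}(S\bar u_m-y_d),\qquad \zeta_m=u_{m-1}-\bar u_m-S^*q_m.$$

By Lemma 3.1, $(\zeta_m,u-\bar u_m)\le0$ for all $u\in U_{ad}$. Insert $u=\hat u+d\operatorname{sign}\zeta_m$ and use $(q_m,S\bar u_m-y_d)\ge0$. This gives

$$\int_Qd\,|\zeta_m|\le(\zeta_m,\bar u_m-\hat u)\le(u_{m-1}-\bar u_m,\bar u_m-\hat u)\le\tfrac12\big(\|u_{m-1}-\hat u\|^2-\|\bar u_m-\hat u\|^2\big).$$

By Lemma 5.1 and the boundedness of $\{u_m\}$, we get $\sum_m\int_Qd|\zeta_m|<\infty$.

Fix $c>0$ such that $M=\{d>c\}$ has positive measure; if there is no such $c$, nothing remains to be shown. Put $\Phi_m=S^*(q_1+\dots+q_m)$. The identity

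$$u_m+\Phi_m=u_0-\sum_{l=1}^m\zeta_l+\sum_{l=1}^m(u_l-\bar u_l)$$

shows that $u_m+\Phi_m$ converges in $L_1(M)$. Hence $\{\Phi_m\}$ is bounded in $L_1(M)$.

Let $\tau_1<T$ exceed the essential infimum of $\tau$ on $M$. By (32), applied to $M\cap\{\tau<\tau_1\}$, the functions $\Phi_m(\tau_1)$ are bounded in $L_2(\Omega)$. For $\tau>\tau_1$ we have $\Phi_m(\tau)=e^{(\tau-\tau_1)\Delta}\Phi_m(\tau_1)$, so $\{\Phi_m\}$ is relatively compact in $L_2(\Omega\times]\tau_1,T[)$. Thus $\{u_m\}$ is relatively compact in $L_1(M\cap\{\tau>\tau_1\})$, and it converges there to its weak limit $\hat u$.

By the choice of $c$ and $\tau_1$, the complement of $Z\cup(M\cap\{\tau>\tau_1\})$ can be given arbitrarily small measure. Since $\{u_m\}$ is bounded in $L_2(Q)$, convergence in $L_1(Q)$ follows.

In both cases, Hölder's inequality now gives convergence in $L_p(Q)$ for $p<2$. If $b-a\in L_2(Q)$, then $|u_m-\hat u|\le b-a$, and dominated convergence gives $u_m\to\hat u$ in $L_2(Q)$. Convergence of the states follows from (7), $r_i\to0$ and $\bar\eta_i\to0$. □

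**REMARK 5.1** *By Remark 4.1, the condition $b-a\in L_2(Q)$ in Theorem 5.1 cannot be weakened to $b-a\in L_p(Q)$ for all $p<2$. Whether convergence in $L_2$ can fail for $U_{ad}=L_2^+(Q)$, or for nonnegative controls on a cylindrical subregion, is not decided here.*
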